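# On the smallest possible error bound for approximately sparse solutions of underdetermined linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ matrix, let $s_0$ be a $k$-sparse solution of $As=x$, and let $\hat s$ be any other solution. Babaie-Zadeh, Jutten and Mohimani bounded $\|\hat s-s_0\|_2$ by a constant of the dictionary times the $(k+1)$-th largest magnitude in $\hat s$. For $m\ge 2n$, their constant is never below $m/(2\sqrt n)$. We replace it, for every dictionary, by an essentially exact constant, and we determine how small this constant can be. If $m\ge2n>4k$ and $m/(2k)$ is at most a fixed power of $n/(2k)$, the optimal order is
$$\sqrt m+\frac mn\sqrt{\min\{n,\;k\log(2k)\}}.$$
The lower bound holds for all dictionaries. The upper bound uses a sparse dictionary with layers of different degrees, which can outperform Gaussian dictionaries by a power of $m$. We obtain the optimal order for every $\ell^p$ error as well. An unbounded logarithmic factor appears only at $p=2$.

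## I. Introduction and problem statement

An underdetermined system $As=x$, with a real $n\times m$ dictionary $A=[a_1,\dots,a_m]$, has at most one $k$-sparse solution if every $2k$ atoms are linearly independent [2]. A computed solution, however, often has $k$ significant entries and many small ones. One would like to bound its distance to the sparsest solution $s_0$ without knowing $s_0$ or the algorithm that was used.

Let $h(j,s)$ be the $j$-th largest magnitude among the entries of $s$. Let $q(A)$ be the largest $q$ such that every $q$ atoms are independent, and let $A_S$ be the submatrix with columns in $S$. Throughout, $k\ge1$ and
$$\ell=2k,\qquad \alpha=h(k+1,\hat s).$$
The main theorem of Babaie-Zadeh, Jutten and Mohimani [1, Theorem 3] states that if $\ell\le q(A)$, $\|s_0\|_0\le k$ and $A\hat s=As_0$, then
$$\|\hat s-s_0\|_2\le\max\{\sqrt m,\gamma_1(A),\dots,\gamma_\ell(A)\}\,\alpha, \tag{1}$$
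where
$$\gamma_j(A)^2=(m-j)\Big(1+\max_{|S|=j}\frac{\sigma_{\max}^2(A_{S^c})}{\sigma_{\min}^2(A_S)}\Big).$$
They exhibit $2\times3$ dictionaries for which (1) is an equality. This leaves a question: *for given $n$, $m$ and $k$, what is the smallest constant that such a bound can have?*

Earlier work does not answer it. The test in [3] concerns exactly sparse estimates. Malek-Mohammadi, Rojas, Jansson and Babaie-Zadeh [4] sharpen the simpler, looser bound of [1]. Their constant is $\gamma_\ell(A)$ with $\sigma_{\max}^2(A_{S^c})$ replaced by its upper bound $(m-\ell)\max_i\|a_i\|_2^2$. The usual instance optimality guarantees, developed by Cohen, Dahmen and DeVore [5], measure the small entries in $\ell^1$ or $\ell^2$. The $\ell^2/\ell^2$ constant is at least of order $\sqrt{m/n}$ [5], so converting these guarantees into bounds in $\alpha$ gives at best the order $m/\sqrt n$. We will see that (1) has the same limitation, and that Gaussian dictionaries really do have errors of this order.

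We show that the optimal order is smaller when $k\log(2k)\ll n\ll m$, and we determine it. In particular, the best conceivable order $\sqrt m$ requires $n$ proportional to $m$ in all the bounds above. It is in fact attainable as soon as $n$ is of order $\sqrt{mk\log(2k)}$, and not before.

The proofs borrow several ideas.

- The first step of the upper bound is the expander argument of Berinde et al. [6]. It controls the $\ell^1$ norm only, and kernels of sparse matrices are known to behave poorly in $\ell^2$ [7].
- Measurements are stacked over several scales in [8] and [9].
- The lower bound uses a volume argument of Reis and Rothvoss [10], and it freezes coordinates as in discrepancy theory [11], [12].

To the best of our knowledge, the optimal order, the allocation of rows that attains it, and the matching lower bound are new.

Section II improves (1) for each dictionary, and Section III states the main theorem. Sections IV and V prove its two halves. Section VI treats noise. Two lemmas of known type are proved in the Appendix.

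## II. A first bound

### A. Definitions and notations

We write $\delta_S$ for the restriction of $\delta$ to $S$, extended by zeros when needed. For $|S|=\ell$ and $1\le p\le\infty$, let
$$Q_S=\{\delta:\ A\delta=0,\ \|\delta_{S^c}\|_\infty\le1\},\qquad H_p(A)=\max_{|S|=\ell}\ \sup_{\delta\in Q_S}\|\delta_S\|_p .$$
Let $K_p(A)$ be the smallest $K$ such that $\|\hat s-s_0\|_p\le K\alpha$ whenever $\|s_0\|_0\le k$ and $A\hat s=As_0$. Both quantities are infinite if $\ell>q(A)$. Finally, let $K_p^*$ be the infimum of $K_p(A)$ over all $n\times m$ matrices.

### B. The upper bound

**Theorem 1.** *Let $m>n$ and $\ell\le q(A)$. If $\|s_0\|_0\le k$ and $A\hat s=As_0$, then*
$$\|\hat s-s_0\|_2\le\sqrt{m-\ell+H_2(A)^2}\;\alpha\le\gamma_\ell(A)\,\alpha. \tag{2}$$
*Moreover, $K_2(A)^2\ge m-\ell-n+H_2(A)^2$, and for all $p$,*
$$\max\{(m-n)^{1/p},H_p(A)\}\le K_p(A)\le m^{1/p}+H_p(A). \tag{3}$$

**Remark 1.** The first constant in (2) never exceeds those of [1] and [4]. For every dictionary, its square is within $n$ of the best possible value.

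**Remark 2.** Let $S$ contain a shortest atom $a$. Then $\sigma_{\min}(A_S)\le\|a\|_2$, while $\sigma^2_{\max}(A_{S^c})\ge\|A_{S^c}\|_F^2/n\ge(m-\ell)\|a\|_2^2/n$. Hence every dictionary satisfies
$$\gamma_\ell(A)\ge (m-\ell)/\sqrt n. \tag{4}$$

**Remark 3.** Linear programming duality gives
$$H_2(A)=\max_{|S|=\ell}\ \max_{\|y\|_2=1}\ \min\{\|v_{S^c}\|_1:\ v\in\operatorname{range}(A^T),\ v_S=y\}.$$
Let $A$ be Gaussian with $m\ge2n$. By Kashin's theorem [13], with probability tending to one, every $v$ in its row space satisfies $\|v\|_1\ge c\sqrt m\|v\|_2$, where $c>0$ is absolute. Choose $i$ such that the $i$-th diagonal entry of the projector onto the row space is at most $n/m$. Then $v_i=1$ forces $\|v\|_2\ge\sqrt{m/n}$. Taking $y=e_i$ gives $H_2(A)\ge cm/\sqrt n-1$. To get below the order (4), one therefore needs different dictionaries as well as a different bound.

### C. Proof

Put $\delta=\hat s-s_0$. As in [4], choose a set $S$ of size $\ell$ containing the support of $s_0$ and the positions of the $k$ largest entries of $\hat s$. Then
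$$\|\delta_{S^c}\|_\infty\le\alpha. \tag{5}$$
Conversely, given $\delta\in Q_S$, take $T\subset S$ of size $k$, and set $s_0=-\delta_T$ and $\hat s=\delta_{T^c}$. This pair has error $\delta$ and $\alpha\le1$. Hence
$$K_p(A)=\max_{|S|=\ell}\ \max_{\delta\in Q_S}\|\delta\|_p.$$
This gives the first inequality of (2), the upper bound in (3), and $K_p\ge H_p$. The second inequality of (2) follows from $A_S\delta_S=-A_{S^c}\delta_{S^c}$.

A vertex of $\ker A\cap[-1,1]^m$ has at least $m-n$ entries equal to $\pm1$, which completes (3). Finally, fix $\delta_S$ attaining $H_2(A)$, and choose $\delta_{S^c}$ to be a vertex of $\{w\in[-1,1]^{S^c}:A_{S^c}w=-A_S\delta_S\}$. At least $m-\ell-n$ of its entries equal $\pm1$. ∎

## III. The optimal constant

### A. Definitions and notations

We use the shorthands
$$t=\frac mn,\qquad \rho=\frac n\ell,\qquad \nu=\max\Big\{\frac1p,\frac12\Big\},\qquad \kappa=\Big|\frac1p-\frac12\Big|,$$
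and, with $1/0=\infty$,
$$\Lambda=\min\{\log_2\ell,\ 1/\kappa\}\ge1,\qquad \Phi_p=t\,\ell^{\nu}\sqrt{\min\{\rho,\Lambda\}}.$$

### B. The main theorem

**Theorem 2.** *Let $m\ge2n$, $n>\ell$ and $1\le p\le\infty$.*

*a) Every $n\times m$ matrix satisfies $H_p(A)\ge10^{-6}\,\Phi_p$.*

*b) If $\beta>1$ and*
$$m/\ell\le(n/\ell)^\beta, \tag{6}$$
*then some $n\times m$ matrix with unit norm columns satisfies $H_p(A)\le C(\beta)\,\Phi_p$.*

*Consequently, under (6), $K_p^*\asymp m^{1/p}+\Phi_p$, with constants depending only on $\beta$. In particular,*
$$K_2^*\asymp\sqrt m+\frac mn\sqrt{\min\{n,\ \ell\log_2\ell\}}. \tag{7}$$

**Remark 1.** Condition (6) holds with a fixed $\beta$ in each of the following ranges:

- $m=O(n)$ and $\ell\le(1-\varepsilon)n$;
- $m\le n^{O(1)}$ and $\ell\le n^{1-\varepsilon}$;
- $n\ge\sqrt{m\ell}$, where one can take $\beta=2$.

**Remark 2.** For fixed $p<2$, $\Phi_p$ has order $t\,k^{1/p}$. For fixed $p>2$, it has order $t\sqrt k$. The Euclidean norm studied in [1] is thus the critical case. The constants do not depend on $p$, so the theorem also describes the transition.

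**Remark 3.** The term $m^{1/p}$ comes only from the small entries of $\hat s$. By (5), keeping just the $k$ largest entries of $\hat s$ gives an estimate with error at most $(H_p(A)+k^{1/p})\alpha$.

**Corollary 1.** *Let $m\to\infty$ with $2k<n=o(m)$. Then:*

- *$K_2^*=O(\sqrt m)$ if and only if $mk\log(2k)=O(n^2)$;*
- *$K_2^*=(1+o(1))\sqrt m$ if and only if $mk\log(2k)=o(n^2)$.*

*Proof.* By Theorem 1, the two assertions about $K_2^*$ say that $\inf_AH_2(A)^2$ is $O(m)$ and $o(m)$, respectively. We have
$$\Phi_2^2/m=\min\{t,\ m\ell\log_2\ell/n^2\},$$
and $t\to\infty$, so part (a) gives necessity. Either condition on $n$ implies $t=O(\rho)$. Hence (6) eventually holds with $\beta=3$, and part (b) gives sufficiency. ∎

For example, for fixed $k$ and $n\asymp\sqrt m$, the optimal constant has order $m^{1/2}$. By (4), the constants of [1] and [4] are at least of order $m^{3/4}$ for every dictionary.

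## IV. A lower bound for all dictionaries

We first construct a bad null vector on any $2n$ atoms. We then choose these atoms so that the small entries can be redistributed over the whole dictionary, which shrinks them by a factor of order $t$.

### A. Two lemmas

**Lemma 1.** *Let $B$ be an $n\times2n$ matrix, let $N\le n$ be a positive integer, and let $J\subseteq\{1,\dots,N\}$ be nonempty. Put $\eta=\sum_{r\in J}1/r$, and assume*
$$(N-1)(16\eta+1)\le n/2. \tag{8}$$
*Then there are $z\in\ker B$, sets $T\subseteq S$ with $|S|<2N$, and numbers $r_i\in J$ for $i\in T$, such that*
$$\|z_{S^c}\|_\infty\le5,\qquad |z_i|\ge\sqrt{\eta r_i}\ge1\quad(i\in T),\qquad\sum_{i\in T}r_i\ge N.$$

*Proof.* Start with $z=0$ and $S=T=\emptyset$. Write $\sigma=\sum_{i\in T}r_i$. We maintain $|S|\le\sigma$ and $\|z\|_2^2\le16\eta\sigma$, and repeat the following step while $\sigma<N$.

Let $F=S\cup\{i:|z_i|>1\}$. By (8), $|F|\le(16\eta+1)\sigma\le n/2$. Thus
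$$E=\{u\in\ker B:\ u_F=0\}$$
has dimension at least $n/2$. The orthogonal projector onto $E$ has a diagonal entry at least $1/4$. Normalizing the corresponding column gives a unit vector $u\in E$ with $\|u\|_\infty\ge1/2$.

Since $\sum_{r\in J}h(r+1,u)^2\le1$, some $r\in J$ satisfies
$$h(r+1,u)\le(\eta r)^{-1/2}. \tag{9}$$
Replace $z$ by $z\pm4\sqrt{\eta r}\,u$, choosing the sign so that $\|z\|_2^2$ increases by at most $16\eta r$. Add the positions of the $r$ largest entries of $u$ to $S$. Add the position $i$ of the largest one to $T$, and put $r_i=r$. Both invariants are preserved.

Since $u_i\ne0$, we have $i\notin F$. Hence $i$ is new in $T$, and its previous value had magnitude at most $1$. As $\eta r\ge1$, we now have
$$|z_i|\ge2\sqrt{\eta r}-1\ge\sqrt{\eta r}.$$
This entry never changes again.

An entry outside the final set $S$ changes only while its magnitude is at most $1$. By (9), it then changes by at most $4$. At termination, $N\le\sigma<2N$. ∎

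For $R\subseteq\{1,\dots,m\}$, let $Z_R=\{A_Rw:\|w\|_\infty\le1\}$, and let $Z=Z_{\{1,\dots,m\}}$. The next lemma follows from the volume argument of Reis and Rothvoss [10, Theorem 17], which is reproduced in Appendix A.

**Lemma 2.** *If $m\ge2n$, there is a set $R$ of $2n$ indices with $Z_R\subseteq(12/t)Z$.*

### B. Proof of Theorem 2(a)

*Step 1) Choosing the scales.* Put $N=\lceil k/17\rceil$ and $j=\lfloor\min\{\rho,\Lambda\}\rfloor\ge1$. Let $J$ consist of the integers in $(2^{-j}L,L]$, where
$$L=\min\{N,2^j-1\}\quad(p\le2),\qquad L=N\quad(p>2).$$
For real $u\ge1$, the sum of $1/r$ over the integers in $(u/2,u]$ lies in $[1/2,1]$. The set $J$ consists of $\min\{j,b\}$ such blocks, where $b=1+\lfloor\log_2N\rfloor$. Since $\ell\le34N<2^{b+6}$, we have $j\le b+5\le6b$. Therefore
$$\min\{\rho,\Lambda\}/24\le j/12\le\eta\le j\le\rho.$$
In particular, $(N-1)(16\eta+1)\le k\rho=n/2$, which is (8).

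*Step 2) The large entries.* Apply Lemma 1 to $B=A_R$, with $R$ from Lemma 2. If $p\le2$, use $r_i<2^j$. If $p>2$, use $r_i>2^{-j}N$. Together with $\sum r_i\ge N$, both cases give
$$\big\|(\sqrt{r_i})_{i\in T}\big\|_p\ge2^{-j\kappa}N^\nu\ge N^\nu/2.$$
As $N\ge\ell/34$, it follows that
$$\|z_T\|_p\ge\frac{\ell^\nu\sqrt{\min\{\rho,\Lambda\}}}{340}. \tag{10}$$
Also $|S|<2N\le\ell$, so $S$ can be enlarged to size $\ell$ when we use the definition of $H_p$.

*Step 3) The small entries.* If $t<120$, the null vector $z/5$ shows that $H_p(A)\ge\|z_T\|_p/5\ge t\|z_T\|_p/600$.

Suppose that $t\ge120$. We have $Az_{R\setminus S}\in5Z_R\subseteq(60/t)Z$. Hence $Az_{R\setminus S}=Aw$ for some $w$ with $\|w\|_\infty\le60/t\le1/2$. The vector $\delta=z_S+w$ lies in $\ker A$. Its entries outside $S$ are at most $60/t$ in magnitude, and $|\delta_i|\ge|z_i|/2$ on $T$. Thus $H_p(A)\ge t\|z_T\|_p/120$.

In both cases, (10) completes the proof. ∎

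## V. Random layered dictionaries

An entry which appears in more rows is harder to cancel by other large entries. With a fixed number of rows, however, a higher degree makes each row collect more of the small entries. We therefore use several degrees and examine each entry in a layer suited to its magnitude.

### A. Definitions and notations

Assume $m\ge2n$ and (6). Put
$$D=8\lceil\beta+2\rceil\ge32,\qquad M=4D^2,$$
and suppose, until Section V-D, that
$$\rho\ge(44M)^2. \tag{11}$$

**Definition 1.** A *random table with $b$ rows* is obtained by partitioning $\{1,\dots,m\}$ into $b$ cells of size at most $\lceil m/b\rceil$ and applying a uniformly random permutation. Its rows are the indicator vectors of the resulting cells. We identify each row with its cell.

**Definition 2.** A *profile* is a continuous nondecreasing function $g$ on $[0,\ell]$ with $g(0)=0$ and $g(y)\ge\sqrt y/2$, which satisfies
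$$\sum_d\frac d{w_d}\le1,\qquad\text{where } w_d=\min\{y:g(y)\ge d\}. \tag{12}$$
Here $d$ runs over those of the numbers $1,2,4,\dots$ which are at most $g(\ell)$. Note that $1\le w_d\le\ell$.

The *layered dictionary* of $g$ stacks the following independent tables:

- a base layer of $D$ tables, each with $\lfloor n/(2D)\rfloor$ rows and multiplied by $(2D)^{-1/2}$;
- for each $d$, a layer of $d$ tables, each with $\lfloor n/(2w_d)\rfloor$ rows and multiplied by $(2w_d)^{-1/2}$.

By (12), there are at most $n$ rows, and we add zero rows to reach $n$. All columns have the same norm, which is at most $1$. We multiply the matrix by a factor of at least $1$ to make this norm equal to $1$.

A base table has at least $n/(4D)$ rows, each of size at most $8tD$. A table of layer $d$ has at least $n/(4w_d)$ rows, each of size at most $8tw_d$.

### B. The upper bound

**Theorem 3.** *Fix a profile $g$. With probability at least $1-4/n$, its layered dictionary has the following property. Let $|S|=\ell$, $\|\delta_{S^c}\|_\infty\le\alpha$ and $\|A\delta\|_2\le\Delta$, where $\alpha,\Delta\ge0$ are arbitrary. Put*
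$$\omega=16Dt\alpha+3\Delta/\sqrt\ell.$$
*Then $\|\delta_S\|_1\le\ell\omega$ and, if $\omega>0$,*
$$\sum_{i\in S}\frac{|\delta_i|}{\omega}\;g\Big(\frac{|\delta_i|}{\omega}\Big)\le M\ell. \tag{13}$$

**Corollary 2.** *For each $1\le p\le\infty$ there is a profile for which this property implies*
$$\|\delta_S\|_p\le8M\,\ell^\nu\sqrt\Lambda\;\omega. \tag{14}$$

**Remark.** The $\ell^1$ estimate uses only the base layer and is the standard consequence of expansion [6]. The new estimate is (13).

### C. Proofs

Let $P$ be a set of at most $\ell$ columns. A *marking* of $P$ assigns a subset $T_\tau\subseteq P$ to each table $\tau$. A row of $\tau$ is *marked* if it meets $T_\tau$. The number of *collisions* is
$$X=\sum_{r\text{ marked}}(|r\cap P|-1).$$

**Lemma 3.** *Fix $P$ and a marking. Let $b_\tau$ be the number of rows of $\tau$, and put $\mu=4|P|\sum_\tau|T_\tau|/b_\tau$. Then $\mathbb P\{X\ge u\}\le(e\mu/u)^u$ for all $u>0$.*

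*Proof.* In each table, reveal the positions of the columns of $T_\tau$ first, and then those of $P\setminus T_\tau$. Then $X$ counts the columns which land in a row already containing a column of $T_\tau$. Given the past, each such event has probability at most
$$\frac{|T_\tau|\,(2m/b_\tau)}{m-|P|}\le\frac{4|T_\tau|}{b_\tau}.$$
Hence $\mathbb E\,\xi^X\le e^{\mu(\xi-1)}$ for $\xi\ge1$. If $u>\mu>0$, apply Markov's inequality with $\xi=u/\mu$. The other cases are trivial. ∎

**Lemma 4.** *Let $\|\delta_{S^c}\|_\infty\le\alpha$, put $y_i=|\delta_i|$, and fix a marking of $S$. Let $X(\lambda)$ be the number of collisions of $S_\lambda=\{i\in S:y_i>\lambda\}$ with the marking $T_\tau\cap S_\lambda$. Then, with $\zeta_r=\sum_{i\in r}\delta_i$,*
$$\sum_\tau\sum_{i\in T_\tau}y_i\le2\int_0^\infty X(\lambda)\,d\lambda+\sum_{r\text{ marked}}\big(\alpha|r|+|\zeta_r|\big).$$

*Proof.* Consider a marked row $r$ of a table $\tau$, and let $i$ maximize $y_i$ on $r\cap T_\tau$. This row contributes
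$$c_r=\sum_{i'\in(r\cap S)\setminus\{i\}}\min\{y_i,y_{i'}\}$$
to the integral. The other members of $r\cap T_\tau$ have total magnitude at most $c_r$.

Moreover, $y_i\le c_r+\alpha|r|+|\zeta_r|$. This is immediate if some $y_{i'}$ in the sum is at least $y_i$, and otherwise it is the triangle inequality. Add the two estimates and sum over the marked rows. ∎

A *labelling* of $P$ gives each $i\in P$ a label $d_i$, which is either $0$ or the index $d$ of a layer. A column with $d_i>0$ is marked in the $d_i$ tables of that layer, and there are no other marks. The *cost* of the labelling is
$$\Gamma=\sum_{i:\,d_i>0}d_iw_{d_i}.$$

**Proposition 1.** *With probability at least $1-4/n$, the following hold for every $P$ of size $j$, $1\le j\le\ell$.*

*a) If $P$ is marked entirely in each base table and nowhere else, then $X\le Dj/4$.*

*b) For every labelling of $P$ of cost at most $M\ell$,*
$$X\le\frac D4\,j\,\big(1+\ln(\ell/j)\big).$$

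*Proof.* In case (a), $\mu\le16D^2j^2/n$. For $u=Dj/4$, condition (11) gives $e\mu/u\le174Dj/n\le\sqrt{j/n}$. By Lemma 3, the failure probability for a fixed $P$ is at most $(j/n)^{Dj/8}$.

In case (b), $\mu\le16j\Gamma/n\le16Mj/\rho$. By (11), $e\mu\le j/\sqrt\rho$. Take
$$u=\frac D4\,j\,\frac{\ln(n/j)}{\ln\rho},\qquad\text{so that}\qquad j\le u\le\frac D4\,j\big(1+\ln(\ell/j)\big).$$
The failure probability for a fixed labelled set is at most $\rho^{-u/2}=(j/n)^{Dj/8}$.

By (6), $m/j\le(n/j)^\beta$. The labels are nonnegative integers with sum at most $M\ell$. So the number of labelled sets of size $j$, and also the number of sets, is at most
$$\binom mj\binom{M\ell+j}{j}\le\Big(\frac mj\cdot\frac{e^2(M+1)\ell}{j}\Big)^j\le(n/j)^{(\beta+1)j}.$$
Since $D/8\ge\beta+2$, the total failure probability is at most
$$2\sum_{j=1}^\ell(j/n)^j\le\frac2n\sum_{j\ge1}j\rho^{1-j}\le\frac4n.\qquad∎$$

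*Proof of Theorem 3.* Assume the conclusions of Proposition 1, and write $y_i=|\delta_i|$ for $i\in S$.

*Step 1) The base layer.* Mark $S$ in all base tables. There are at most $D\ell$ marked rows, so the Cauchy–Schwarz inequality gives $\sum|\zeta_r|\le\sqrt{D\ell}\sqrt{2D}\,\Delta$. Lemma 4 and Proposition 1(a) yield
$$D\|y\|_1\le\frac D2\|y\|_1+8D^2t\ell\alpha+D\sqrt{2\ell}\,\Delta.$$
Hence $\|y\|_1\le\ell\omega$.

*Step 2) Choosing the labels.* Suppose that (13) fails, and normalize so that $\omega=1$. By continuity, we can multiply $\delta$, $\alpha$ and $\Delta$ by a common factor less than $1$ to obtain
$$\sum_iy_ig(y_i)=M\ell,\qquad\|y\|_1\le\ell,\qquad t\alpha\le\frac1{16D},\qquad\Delta\le\frac{\sqrt\ell}3. \tag{15}$$
Let $d_i$ be the largest of $1,2,4,\dots$ not exceeding $g(y_i)$, and let $d_i=0$ if $g(y_i)<1$. Then $(g(y_i)-1)/2\le d_i\le g(y_i)$, and $w_{d_i}\le y_i$ whenever $d_i>0$. With $W=\sum_id_iy_i$, we get
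$$\Gamma\le W\le M\ell,\qquad W\ge(M-1)\ell/2. \tag{16}$$

*Step 3) Bounding the collisions.* The labelling of each $S_\lambda$ has cost at most $M\ell$, so Proposition 1(b) applies to it. For $j=|S_\lambda|\ge1$, the inequality $\ln u\le u$ gives
$$j\ln(\ell/j)\le2j\ln(1+\lambda)+\frac{\ell}{(1+\lambda)^2}.$$
Integrating over $\lambda$,
$$\int_0^\infty X(\lambda)\,d\lambda\le\frac D4\Big(2\ell+2\sum_iy_i\ln(1+y_i)\Big).$$
Furthermore,
$$\ln(1+y_i)\le2\ln(1+\sqrt{y_i})\le2\ln M+\frac{2\sqrt{y_i}}M\le2\ln M+\frac{4g(y_i)}M.$$
With (15), this gives
$$\int_0^\infty X(\lambda)\,d\lambda\le\frac{D\ell}4\,(10+4\ln M). \tag{17}$$

*Step 4) The contradiction.* Over the marked rows,
$$\sum\alpha|r|\le8t\alpha\Gamma\le W/2,\qquad\sum|\zeta_r|\le\sqrt{2\Gamma}\,\Delta\le D\ell.$$
The second estimate is the Cauchy–Schwarz inequality with the row scalings $(2w_d)^{-1/2}$.

The left side of Lemma 4 equals $W$. With (17), we obtain $W\le D\ell(12+4\ln M)$. By (16), this implies
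$$4D^2-1\le D\big(24+16\ln(2D)\big),$$
which is false for $D\ge32$. ∎

*Proof of Corollary 2.* We may assume $\omega>0$. First let $1<p<\infty$. Put $a=(p-2)/(p-1)$ and
$$\theta=2\sum_{d\le\sqrt\ell}d^{\,a},\qquad g(y)=\max\Big\{\frac{\sqrt y}2,\ \min\big\{\sqrt\ell,\ (y/\theta)^{p-1}\big\}\Big\},$$
where the sum is over $d=1,2,4,\dots$. If $g(y)\ge d$, then $y\ge4d^2$ or $y\ge\theta d^{1/(p-1)}$. Thus $d/w_d\le1/(4d)+d^{\,a}/\theta$, and (12) holds.

The sum defining $\theta$ is geometric and has at most $\log_2\ell$ terms. Also $|a|\ge2\kappa$ and $1-2^{-2\kappa}\ge\kappa$. Therefore
$$\theta\le2\Lambda\max\{1,\ell^{a/2}\}.$$
Since $1-1/p\le1/2+\kappa$ and $\Lambda^\kappa\le e^{1/e}<3/2$, we get
$$\ell^{1/p}\,\theta^{1-1/p}\le3\,\ell^\nu\sqrt\Lambda.$$

Now let $y_i=|\delta_i|/\omega$ for $i\in S$. By (13), the entries with $(y_i/\theta)^{p-1}\ge\sqrt\ell$ have sum at most $M\sqrt\ell$. The remaining entries satisfy $\sum y_i^p\le M\ell\theta^{p-1}$. Hence $\|y\|_p\le4M\ell^\nu\sqrt\Lambda$.

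For $p=\infty$, use the profile for $p=4$, which gives $\|y\|_\infty\le\|y\|_4\le8M\sqrt\ell$. For $p=1$, use $\|y\|_1\le\ell$ with any profile. ∎

### D. Proof of Theorem 2(b)

When $\rho$ is small, Gaussian dictionaries suffice. The following estimate is standard (compare [14]) and is proved in Appendix B.

**Lemma 5.** *Under the hypotheses of Theorem 2(b), some dictionary with unit norm columns satisfies $H_2(A)\le C_1(\beta)\,m/\sqrt n$.*

If $\rho\ge\max\{\Lambda,(44M)^2\}$, then (14) with $\alpha=1$ and $\Delta=0$ gives $H_p(A)\le128DM\,\Phi_p$.

Otherwise, $\sqrt\rho\le44M\sqrt{\min\{\rho,\Lambda\}}$. By Hölder's inequality, the dictionary of Lemma 5 satisfies
$$H_p(A)\le\ell^{\nu-1/2}H_2(A)\le C_1t\,\ell^\nu\sqrt\rho\le44MC_1\Phi_p.$$
This proves (b). The statement about $K_p^*$ follows from (a), (b) and (3). ∎

## VI. The noisy case

Random dictionaries in the presence of noise were left for future work in [1]. For layered dictionaries, Theorem 3 already covers this case.

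**Corollary 3.** *Assume $m\ge2n$, (6) and (11), and let $A$ be the layered dictionary for $p=2$. With probability at least $1-4/n$, the following holds for all $x$, $s_0$ and $\hat s$. If $\|s_0\|_0\le k$, $\|As_0-x\|_2\le\epsilon$ and $\|A\hat s-x\|_2\le\epsilon'$, then*
$$\|\hat s-s_0\|_2\le\Big(\sqrt m+512D^3\,\frac mn\sqrt{\ell\log_2\ell}\Big)\alpha+96D^2\sqrt{\log_2\ell}\;(\epsilon+\epsilon').$$

*Proof.* The error $\delta$ satisfies (5) and $\|A\delta\|_2\le\epsilon+\epsilon'$. Apply (14) and add $\|\delta_{S^c}\|_2\le\sqrt m\,\alpha$. ∎

**Remark.** The coefficient of $\alpha$ has optimal order when $\ell\log_2\ell\le n$. We do not claim that the coefficient of the noise is optimal.

## VII. Conclusion

We replaced the constant of [1] by one that is essentially exact for every dictionary. Under (6), we determined its smallest possible order in every $\ell^p$ norm. In the Euclidean case the answer is (7). When $k\log(2k)\le n$, it improves on the earlier constants by a factor of order at least
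$$\min\Big\{\sqrt{m/n},\ \sqrt{n/(k\log(2k))}\Big\}.$$

The numerical constants were not optimized. We have not determined the best dependence on $\beta$, which matters when $m$ is superpolynomial in $n$ or when $2k$ approaches $n$. The optimal dictionaries are random, and we do not have an explicit construction.

## VIII. Appendix

### A. Proof of Lemma 2

If $t\le12$ or $A=0$, any set $R$ works. Otherwise, we follow [10] and measure volume in the span of the atoms. For $\xi\in[0,\infty)^m$, let
$$Z(\xi)=\sum_i\xi_i[-a_i,a_i],\qquad E(\xi)=\{v:\ v+Z(\xi)\subseteq2Z\},\qquad f(\xi)=\operatorname{vol}E(\xi).$$
Fix all variables except $\xi_i$. A chord parallel to $a_i$ which has length $c$ at $\xi_i=0$ has length $(c-2\xi_i\|a_i\|_2)_+$ at $\xi_i$. Thus $f$ is convex in each variable separately.

Let $R'$ contain each index independently with probability $6/t$, and put $\xi=(t/6)\mathbf 1_{R'}$. Applying Jensen's inequality one variable at a time gives
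$$\mathbb Ef(\xi)\ge f(1,\dots,1)\ge\operatorname{vol}Z.$$
Since $f\le2^n\operatorname{vol}Z$, the set $E(\xi)$ is nonempty with probability at least $2^{-n}$. It is convex and symmetric, so it then contains $0$. This means that $(t/6)Z_{R'}\subseteq2Z$.

The mean of $|R'|$ is $6n$, and Chernoff's bound gives $\mathbb P\{|R'|<2n\}\le e^{-4n/3}<2^{-n}$. Hence some $R'$ satisfies both the inclusion and $|R'|\ge2n$. Take any $2n$ of its elements. ∎

### B. Proof of Lemma 5

Let $G$ be $n\times m$ with independent $N(0,1/n)$ entries. By [15, Theorem II.13], a fixed set of $j$ columns has largest singular value above $1+\sqrt{j/n}+r$ with probability at most $e^{-nr^2/2}$. By (6),
$$\binom m\ell\le(e\rho^\beta)^{n/\rho}\le e^{\beta n}.$$
Put $U=2+\sqrt{2\beta+4}$. Except with probability at most $2e^{-2n}$, we have $\sigma_{\max}(G)\le4\sqrt t$ and $\sigma_{\max}(G_S)\le U$ for all $|S|=\ell$.

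For $0<\varepsilon<1$, take an $(\varepsilon/U)$-net of the unit sphere of $\mathbb R^\ell$ with at most $(3U/\varepsilon)^\ell$ points. For a fixed unit vector $y$, bounding the Gaussian density by its maximum gives $\mathbb P\{\|G_Sy\|_2\le2\varepsilon\}\le(4\varepsilon)^n$. The probability that this happens for some $S$ and some point of the net is at most
$$(12Ue^\beta)^n\,\varepsilon^{\,n-\ell}.$$
Since $\rho^{\beta-1}\ge t\ge2$, we have $n-\ell\ge(1-2^{-1/(\beta-1)})n$. A sufficiently small $\varepsilon=\varepsilon(\beta)$ therefore makes this probability at most $e^{-2n}$.

As $3e^{-2n}<1$, some $G$ avoids all the exceptional events. It has $\sigma_{\min}(G_S)\ge\varepsilon$ for all $|S|=\ell$, and so
$$H_2(G)\le\frac{4\sqrt t\,\sqrt m}{\varepsilon}=\frac{4m}{\varepsilon\sqrt n}.$$
Its column norms lie in $[\varepsilon,U]$, so normalizing them multiplies $H_2$ by at most $U/\varepsilon$. ∎
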